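\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oX}{\overline{X}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{Loss rate for a L\'evy process with negative mean\\ between two bounded stationary barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the loss rate $l^K$ of a non-monotone L\'evy process $X$ with finite negative mean $-m$, reflected at barriers $A_t$ and $K-B_t$, where $(A,B)$ is bounded, stationary and independent of $X$. For $B\equiv0$ we prove, with an explicit error bound and no further assumption on $X$, that $l^K\sim m\,\Pb(M+Z>K)$ as $K\to\infty$. Here $M$ is the supremum of $X$ and $Z$ is an independent variable determined by $X$ and $A$. When both barriers move, we find the exact asymptotics in the long-tailed, convolution equivalent and Cram\'er cases. The last case requires ergodic barriers and a non-resonance condition, which cannot be dropped, and its constant factorizes into two Pickands-type constants. This extends the theorem of Palmowski and \'Swi\k{a}tek for a periodic lower barrier and corrects its constant.
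\end{abstract}

\section{Introduction}

We study a L\'evy process $X$ kept by reflection between a lower barrier $A_t$ and an upper barrier $K-B_t$, that is, the process
\begin{equation}\label{sp}
V^K_t=V_0^K+X_t+L^A_t-L^K_t\in[A_t,K-B_t],\qquad t\ge0 .
\end{equation}
The regulators $L^A$ and $L^K$ are nondecreasing, right-continuous and start from $0$. The measures $dL^A$ and $dL^K$ are carried by $\{t:V_t^K=A_t\}$ and $\{t:V^K_t=K-B_t\}$, respectively. The pair $(A,B)$ is a stationary c\`adl\`ag process, independent of $X$, with
\[
0\le A_t\le a,\qquad 0\le B_t\le b,\qquad K>a+b .
\]
This Skorokhod problem has a unique solution (see \cite{BKR}). We assume throughout that $\E X_1=-m$ with $0<m<\infty$, and that $-X$ is not a subordinator.

Our object is the loss rate
\begin{equation}\label{loss}
l^K=\lim_{t\to\infty}t^{-1}\,\E L^K_t ,
\end{equation}
which equals $\E L_1^K$ when the system is stationary. Put $M=\sup_{t\ge0}X_t$ and $\psi(x)=\Pb(M>x)$. For $B\equiv0$ we construct a random variable $Z\le a$, whose law does not depend on $K$, such that, with $Z$ and $M$ taken independent,
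\begin{equation}\label{introbound}
m\,\Pb(M+Z>K)\le l^K\le\frac{m\,\Pb(M+Z>K)}{1-\psi(K-a)},\qquad K>a .
\end{equation}
The ratio of the two bounds tends to $1$, whatever the tails of $X$ are. We prove similar bounds for general $B$ and derive exact asymptotics from them in three regimes. For instance, let $\kappa(\alpha)=\log\E e^{\alpha X_1}$, and suppose that $\kappa(\gamma)=0$ and $\kappa'(\gamma)<\infty$ for some $\gamma>0$. If $(A,B)$ is ergodic and $X_1$ is not concentrated on a shifted lattice, then
\begin{equation}\label{introcramer}
l^K\sim\frac{\widehat H_A\,H_B}{\gamma^2\kappa'(\gamma)}\,e^{-\gamma K},\qquad K\to\infty,
\end{equation}
where each of the constants $\widehat H_A$ and $H_B$, defined in \eqref{pick}, involves only one barrier. Thus any dependence between the barriers disappears in the limit. For a lattice compound Poisson process with drift, such as the $M/D/1$ input, two periodic barriers can resonate, and then $e^{\gamma K}l^K$ has no limit.

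The model describes a finite buffer shared by two kinds of traffic. The lower barrier is work that is stored but cannot be served yet, as in \cite{PS}. The process $B$ is space temporarily reserved for other users. Both are often driven by the same schedule, so we allow arbitrary dependence between them.

For constant barriers, Asmussen and Pihlsg{\aa}rd \cite{AP} expressed $l^K$ through the stationary distribution and found its Cram\'er asymptotics. Heavy tails were treated by Jelenkovi\'c \cite{Jel} for random walks, and by Andersen \cite{And} for L\'evy processes under conditions additional to subexponentiality. We refer to \cite{PG} for semimartingale input and to \cite{AAGP} for a survey. The closest work is that of Palmowski and \'Swi\k{a}tek \cite{PS}. They take $B\equiv0$ and a periodic, piecewise smooth and piecewise strictly monotone lower barrier with uniform phase, and state that $l^K\sim De^{-\gamma K}$ when $\kappa(\gamma)=0$ and $\kappa'(\gamma)<\infty$. We remove the periodicity and the smoothness, let the upper barrier move, and go beyond Cram\'er's condition. Without negative jumps and with $A\equiv0$, the upper bound in \eqref{introbound} is a classical identity (see \cite{AAGP}). For general $X$, the bounds \eqref{introbound} are to our knowledge new even for constant barriers.

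Our constant differs from that of \cite{PS} (we refer to the arXiv version). The argument there replaces integrals $\E\int_0^1F(A_t)\,dL^A_t$ by $\E F(A_0)\,\E L_1^A$, which overlooks the dependence of the regulator on the phase of the barrier. In Example~\ref{exsaw} we compute $D$ for the saw-like barrier of \cite{PS} and show that the value given there is incorrect. We use no result of \cite{PS}.

Instead of the martingale method of \cite{AP,PS}, we count level crossings. The link between regulators and crossing numbers is a form of Banach's indicatrix theorem, developed for constant barriers by {\L}ochowski \cite{Loch}. In the Cram\'er case we also use Goldie's implicit renewal idea \cite{Goldie} and the Choquet--Deny approach to renewal theorems \cite{CD,Feller}. Constants of the form \eqref{pick} are familiar in extreme value theory \cite{DEH}. Placing the regularity assumption directly on $\psi$ follows Doney and Griffin \cite{DG}.

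Section~\ref{sec:pr} contains the crossing construction and the first passage estimates. Section~\ref{sec:main} contains the main results, their proofs and the saw-like example.

\section{Preliminaries}\label{sec:pr}

We extend $X$ and $(A,B)$ to all $t\in\R$, with $X_0=0$. Let $\omega=(A,B)$ denote the path of the barriers, $\xi$ its law and $\theta_t$ the time shift on such paths. We write $\Pb_\omega$ and $\E_\omega$ when this path is held fixed. The Markov property always refers to the usual augmentation of the filtration $\sigma(\omega;\,X_s,\,s\le t)$, $t\ge0$. Let $\nu$ be the L\'evy measure of $X$ and $\onu(x)=\nu((x,\infty))$. Put
\[
\oX_t=\sup_{0\le s\le t}X_s,\qquad S_t=\sup_{s\ge t}(X_s+B_s),\qquad I_t=\inf_{-\infty<s\le t}(X_s-A_s),\qquad \psi_\omega(x)=\Pb_\omega(S_0>x).
\]
These variables are finite, since $X_t/t\to-m$ as $|t|\to\infty$. We have $0<\psi(x)<1$ for $x>0$, and
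\begin{equation}\label{sand}
\psi(x)\le\psi_\omega(x)\le\psi(x-b).
\end{equation}
Recall that $\E\sup_{0\le s\le1}|X_s|<\infty$ (see \cite[Th.~25.18]{Sato}). Hence $\oX_n/n$ is bounded by an average of i.i.d.\ integrable variables. It tends to $0$ a.s., and so $\E\oX_t=o(t)$.

For $\alpha\ge0$ we write $F\in\cL(\alpha)$ if $F(x-z)/F(x)\to e^{\alpha z}$ as $x\to\infty$, for every real $z$. The tail $F$ of a distribution on $[0,\infty)$ is in $\cS(\alpha)$ if $F\in\cL(\alpha)$ and the tail of the convolution square is asymptotic to a finite multiple of $F$. The same notation is used for functions eventually proportional to such a tail. When $\kappa(\gamma)=0$ we put $\kappa'(\gamma)=\E X_1e^{\gamma X_1}\in(0,\infty]$. We use three known facts.
\begin{itemize}
\item[(F1)] If $\kappa(\gamma)=0$ with $\gamma>0$ and $X$ does not live on a lattice $d\Z$, then $e^{\gamma x}\psi(x)\to C<\infty$. Moreover, $C>0$ if and only if $\kappa'(\gamma)<\infty$. See \cite{BD}.
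\item[(F2)] If $\alpha>0$, $\onu\in\cS(\alpha)$ and $\kappa(\alpha)<0$, then $\psi(x)/\onu(x)\to\E e^{\alpha M}/|\kappa(\alpha)|<\infty$. See \cite{KKM} and \cite[Th.~1.3]{DG}, where the constant is written through the Wiener--Hopf factors.
\item[(F3)] If the function $\int_x^\infty\onu(z)\,dz$ is in $\cS(0)$, then $m\psi(x)\sim\int_x^\infty\onu(z)\,dz$. See \cite{MZ}.
\end{itemize}

We now define the crossings. Let
\[
f_t=X_t-A_t,\qquad g_t=X_t+B_t-K ,
\]
so that $f-g\ge K-a-b>0$. For $y\in\R$ put $\tau_y=\tau_y^1=\inf\{t\in\R:f_t<y\}$, which is finite, and
\[
\sigma^k_y=\inf\{t\ge\tau^k_y:g_t>y\},\qquad \tau^{k+1}_y=\inf\{t\ge\sigma^k_y:f_t<y\},\qquad N_y=\#\{k\ge1:\sigma^k_y<\infty\}.
\]
By right-continuity, $f\le y$ at each finite $\tau_y^k$ and $g\ge y$ at each finite $\sigma_y^k$. Therefore
\begin{equation}\label{ends}
X_{\tau^k_y}\le y+a,\qquad X_{\sigma^k_y}\ge y+K-b .
\end{equation}
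So these times increase strictly while finite, and have no finite accumulation point.

The shift $(X,\omega)\mapsto(X_{r+\cdot}-X_r,\theta_r\omega)$ preserves $\Pb$. It turns $\tau_y^k$, $\sigma_y^k$, $S_t$ and $I_t$ into $\tau^k_{y+X_r}-r$, $\sigma^k_{y+X_r}-r$, $S_{t+r}-X_r$ and $I_{t+r}-X_r$. After integration in $y$ this will produce measures $\Lambda$ on $\R^2$ that are invariant under $(s,t)\mapsto(s+r,t+r)$. Every such measure satisfies the mass transport identity
\begin{equation}\label{mt}
\Lambda((0,1]\times\R)=\sum_{n\in\Z}\Lambda((0,1]\times(n,n+1])=\sum_{n\in\Z}\Lambda((-n,1-n]\times(0,1])=\Lambda(\R\times(0,1]).
\end{equation}

On the product of the sample space with the line of levels $y$ define
\begin{equation}\label{Q}
d\Q=m^{-1}\,\one_{(0<\tau_y\le1)}\,d\Pb\,dy,\qquad Z=X_{\tau_y}-y .
\end{equation}
By \eqref{ends} we have $Z\le a$. The law of $Z$ depends neither on $B$ nor on $K$. The first lemma identifies it as the long-run law of the position of $X$, relative to a low level, when $X-A$ first passes that level.

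\begin{lem}\label{lemQ}
$\Q$ is a probability measure. If $\eta_x=\inf\{t\ge0:f_t<-x\}$, then for bounded measurable $F$,
\begin{equation}\label{cesaro}
\EQ F(Z)=\lim_{r\to\infty}\frac1r\int_0^r\E F(X_{\eta_x}+x)\,dx .
\end{equation}
\end{lem}

\begin{proof}
Up to its endpoints, the set $\{y:0<\tau_y\le n\}$ is the interval $(I_n,I_0)$. The variables $I_{n-1}-I_n$ are identically distributed, and $0\le I_0-I_1\le a+\sup_{0\le s\le1}|X_s|$. Thus $(I_0-I_n)/n$ is uniformly integrable. It tends a.s.\ to $m$, so $\E(I_0-I_1)=m$. This is the first claim.

By shift invariance, $nm\,\EQ F(Z)=\E\int_{I_n}^{I_0}F(X_{\tau_y}-y)\,dy$. For $y<I_0$ we have $\tau_y=\eta_{-y}$. Hence the last integral differs from $\int_0^{nm}F(X_{\eta_x}+x)\,dx$ by at most $\|F\|_\infty(|I_0|+|I_n+nm|)$, which is a.s.\ $o(n)$. Both integrals are uniformly integrable after division by $n$, and \eqref{cesaro} follows.
\end{proof}

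The next lemma is pathwise and holds for every initial value in \eqref{sp}.

\begin{lem}\label{lempath}
Let $n_t(y)=\#\{k:0<\sigma^k_y\le t\}$. Then for $t>0$,
\[
L^K_t-\oX_t-b\le\int_\R n_t(y)\,dy\le L^K_{t+1}+\oX_t+b .
\]
\end{lem}

\begin{proof}
Put $R=X-V^K=L^K-L^A-V_0^K$. Then $g\le R\le f$, and $dL^K$ and $dL^A$ are carried by the disjoint sets $\{R=g\}$ and $\{R=f\}$. So $L^K_t$ is the positive variation of $R$ on $[0,t]$. Let $\rho_t(y)$ be the supremum of those $n$ for which there are times
\begin{equation}\label{up}
0\le s_1<u_1<\dots<s_n<u_n\le t\quad\text{with}\quad R_{s_i}<y<R_{u_i}.
\end{equation}
For a finite partition $\{t_j\}$ of $[0,t]$ we have $\sum_j(R_{t_{j+1}}-R_{t_j})^+=\int\#\{j:R_{t_j}<y<R_{t_{j+1}}\}\,dy$. Take nested partitions with dense union. By right-continuity the sum increases to $L^K_t$, and the integrand increases to $\rho_t(y)$ for all but countably many $y$. Hence $L^K_t=\int\rho_t(y)\,dy$. With $J=[-K,\oX_t+b-K]$, it remains to prove that
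\begin{equation}\label{compare}
\rho_t(y)\le n_t(y)+\one_J(y),\qquad n_t(y)\le\rho_{t+1}(y)+\one_J(y).
\end{equation}

We claim that if $0\le s<u$ and $R_s\le y<R_u$, then $g>y$ somewhere in $(s,u]$. Suppose not, and let $r=\sup\{v\in[s,u]:R_v\le y\}$. On $(r,u]$ we have $R>y\ge g$, so $L^K$ does not grow there and $R_r\ge R_u>y$. Thus $r>s$ and $R_{r-}\le y$. Then $L^K$ jumps at $r$, which forces $R_r=g_r\le y$, a contradiction. Symmetrically, if $R_s\ge y>R_u$, then $f<y$ somewhere in $(s,u]$.

Take times as in \eqref{up}, with $n\ge1$. By the claim there are $u_i'\in(s_i,u_i]$ with $g_{u_i'}>y$ and, for $i\ge2$, $s_i'\in(u_{i-1},s_i]$ with $f_{s_i'}<y$. In particular $y<\oX_t+b-K$. So if $y\notin J$, then $y<-K\le R_0$, and there is also $s_1'\in(0,s_1]$ with $f_{s'_1}<y$. A time at which $f<y$ lies in some interval $[\tau_y^k,\sigma_y^k)$, and $g\le y$ on that interval. Hence each of the disjoint intervals $(s_i',u_i']$ contains some $\sigma_y^k$. This gives the first inequality in \eqref{compare}.

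Now let $\sigma^j_y,\dots,\sigma_y^k$ be the times counted by $n_t(y)\ge1$. Then $y\le g_{\sigma_y^j}\le\oX_t+b-K$. If $y\notin J$, then $y<-K\le g_0$. Thus $0\notin[\tau^j_y,\sigma^j_y)$, that is, $\tau^j_y>0$. At each $\tau^i_y$, or arbitrarily soon after it, we have $R\le f<y$. At each $\sigma^i_y$, or arbitrarily soon after it, we have $R\ge g>y$. This gives the second inequality.
\end{proof}

We turn to first passage estimates. Let $\zeta$ be an independent exponential time with mean $1$, and let $c_0=1/\Pb(X_\zeta>0)<\infty$. The strong Markov property at the first passage above $z$ and lack of memory give
\begin{equation}\label{maxineq}
e^{-t}\,\Pb(\oX_t>z)\le\Pb(\oX_\zeta>z)\le c_0\,\Pb(X_\zeta>z),\qquad z>0 .
\end{equation}
In particular, $\E e^{\gamma\oX_t}<\infty$ whenever $\gamma>0$ and $\kappa(\gamma)\le0$.

\begin{lem}\label{lemH}
Let $\kappa(\gamma)=0$ with $\gamma>0$. The limits
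\begin{equation}\label{pick}
\widehat H_A=\lim_{t\to\infty}\frac1t\,\E\sup_{0\le s\le t}e^{\gamma(A_{-s}-X_{-s})},\qquad
H_B=\lim_{t\to\infty}\frac1t\,\E\sup_{0\le s\le t}e^{\gamma(X_s+B_s)}
\end{equation}
exist in $(0,\infty)$. For $A\equiv B\equiv0$ they have a common value $H_0$. Moreover,
\begin{equation}\label{Hid}
\E\big[e^{\gamma S_0}-e^{\gamma S_r}\big]=rH_B\quad(r>0),\qquad
\widehat H_A=\gamma m\,\EQ e^{\gamma(X_1-y)}=\gamma m\,\EQ e^{\gamma Z}.
\end{equation}
\end{lem}

\begin{proof}
Let $h(t)=\E\sup_{[0,t]}e^{\gamma(X+B)}$. Since $\E e^{\gamma X_r}=1$, we also have $h(t)=\E\sup_{[r,r+t]}e^{\gamma(X+B)}$. Hence, as $t\to\infty$,
\[
h(t+r)-h(t)=\E\Big[\sup_{[0,r+t]}e^{\gamma(X+B)}-\sup_{[r,r+t]}e^{\gamma(X+B)}\Big]\longrightarrow\E\big[e^{\gamma S_0}-e^{\gamma S_r}\big],
\]
because the difference in brackets lies in $[0,e^{\gamma(\oX_r+b)}]$. As $h$ is monotone, $H_B$ exists, is finite and satisfies the first identity. The same argument in reversed time, followed by a unit shift, gives
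\[
\widehat H_A=\E\big[e^{-\gamma I_0}-e^{-\gamma I_{-1}}\big]=\E\big[e^{\gamma(X_1-I_1)}-e^{\gamma(X_1-I_0)}\big]=\gamma\,\E\int_{I_1}^{I_0}e^{\gamma(X_1-y)}\,dy .
\]
This equals $\gamma m\,\EQ e^{\gamma(X_1-y)}$. Optional stopping of the martingale $e^{\gamma X_t}$ replaces $X_1$ by $X_{\tau_y}$. In particular $\widehat H_A>0$. Finally, $\sup_{0\le s\le t}(-X_{-s})$ has the law of $\oX_t$. So the two constants agree for zero barriers, and $H_B\ge H_0>0$.
\end{proof}

For random walks with exponential moments beyond $\gamma$, exact exponential asymptotics of the analogue of $\Pb(S_0>x)$ are due to Araman and Glynn \cite{AG}. We need a version that identifies the constant and allows $\kappa'(\gamma)=\infty$.

\begin{lem}\label{lemann}
Let $\kappa(\gamma)=0$ with $\gamma>0$, and let $\psi\in\cL(\gamma)$. Then, as $x\to\infty$:
\begin{itemize}
\item[(a)] $\Pb(\oX_t>x)=o(\psi(x))$ for every $t$;
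\item[(b)] $\Pb(S_0>x)/\psi(x)\to H_B/H_0$;
\item[(c)] if $\kappa'(\gamma)<\infty$, then $e^{\gamma x}\psi(x)\to H_0/(\gamma\kappa'(\gamma))$.
\end{itemize}
\end{lem}

\begin{proof}
Let $Y_n$ be a random walk with $Y_0=0$ and steps distributed as $X_\zeta$. Put
\[
G(x)=\sum_{n\ge0}\Pb(Y_n>x)=\one_{(x<0)}+\int_0^\infty\Pb(X_t>x)\,dt .
\]
This is finite because $\kappa(\gamma/2)<0$.

{\bf Step 1.} We show that $G\in\cL(\gamma)$. Let $\underline X_t=\inf_{0\le s\le t}X_s$. By the Wiener--Hopf factorization \cite[Ch.~VI]{Bertoin}, $X_{\zeta/\varepsilon}$ is distributed as the sum of independent copies of $\oX_{\zeta/\varepsilon}$ and $\underline X_{\zeta/\varepsilon}$. Divide the resulting formula for $\Pb(X_{\zeta/\varepsilon}>x)$ by $\varepsilon$ and let $\varepsilon\downarrow0$. Monotone convergence gives
\[
G(x)=\int_0^\infty\E\psi(x-\underline X_t)\,dt,\qquad x\ge0 .
\]
For large $x$ we have $\psi(x+1)\le e^{-\gamma/2}\psi(x)$, and so $\psi(x+z)\le e^{\gamma(1-z)/2}\psi(x)$ for all $z\ge0$. Also $\E e^{\gamma\underline X_t/2}\le e^{t\kappa(\gamma/2)}$. By dominated convergence, $G(x)/\psi(x)\to\int_0^\infty\E e^{\gamma\underline X_t}dt\in(0,\infty)$. Hence $G\in\cL(\gamma)$.

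{\bf Step 2.} For $x\ge0$ the variable $G(x-X_\zeta)/G(x)$ has mean $1$. It converges a.s.\ to $e^{\gamma X_\zeta}$, which also has mean $1$. By Scheff\'e's lemma it converges in $L^1$. For $r>0$ the function $z\mapsto G(x-z)\one_{(z>r)}$ is nondecreasing, so \eqref{maxineq} yields
\begin{equation}\label{ui}
\limsup_{x\to\infty}\frac{\E[G(x-\oX_\zeta);\,\oX_\zeta>r]}{G(x)}\le c_0\,\E[e^{\gamma X_\zeta};\,X_\zeta>r]\longrightarrow0\qquad(r\to\infty).
\end{equation}
Since $G\ge1$ on $(-\infty,0)$, the numerator is at least $\Pb(\oX_\zeta>x)$ for $x\ge r$. Together with \eqref{maxineq} and Step 1, this proves (a).

{\bf Step 3.} The variable $S_\zeta-X_\zeta$ is independent of $X_\zeta$ and has the law of $S_0$. So $\Psi(x)=\Pb(S_0>x)$ satisfies
\[
\Psi(x)=\Pb(S_\zeta\le x<S_0)+\E\Psi(x-X_\zeta).
\]
We iterate this equation. The remainder $\E\Psi(x-Y_n)$ tends to $0$ since $Y_n\to-\infty$, and we obtain
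\[
\Psi(x)=\E\big[G(x-S_0)-G(x-S_\zeta)\big].
\]
The integrand vanishes unless $S_0>S_\zeta$, in which case $S_0\le\oX_\zeta+b$. So it lies between $0$ and $G(x-b-\oX_\zeta)$. Divide by $G(x)$, and use bounded convergence on $\{\oX_\zeta\le r\}$ and \eqref{ui} on the complement. By \eqref{Hid},
\[
\Psi(x)/G(x)\to\E\big[e^{\gamma S_0}-e^{\gamma S_\zeta}\big]=H_B .
\]
The case $B\equiv0$ reads $\psi(x)/G(x)\to H_0$, and (b) follows.

Finally, $X$ does not live on a lattice $d\Z$, since $\psi\in\cL(\gamma)$. Thus the law $e^{\gamma z}\Pb(X_\zeta\in dz)$ is nonarithmetic, and its mean is $\kappa'(\gamma)$. The key renewal theorem on the line \cite[Ch.~XI]{Feller} gives $e^{\gamma x}G(x)\to1/(\gamma\kappa'(\gamma))$. This proves (c).
\end{proof}

Part (b) averages over the barrier path. At time $\tau_y$, however, that path is not in its stationary regime, so we must show that its starting state is forgotten. We say that $X$ is of \emph{lattice type} $(c,d)$ if $X_t-ct\in d\Z$ for all $t$, with $d>0$ maximal. The non-resonance condition is the following.
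\begin{itemize}
\item[(N)] Either $X$ is not of lattice type and the flow $\{\theta_t\}$ is ergodic under $\xi$, or $X$ is of lattice type $(c,d)$ with $c\ne0$ and the single shift $\theta_{d/c}$ is ergodic under $\xi$.
\end{itemize}

\begin{ex}
Let $(A_t,B_t)=\varphi(t+U)$, where $\varphi$ is c\`adl\`ag with period $s$ and $U$ is uniform on $[0,s]$. The flow is ergodic. So (N) holds if $X$ has a Gaussian component or if $\nu$ is not concentrated on any $d\Z$. For lattice type $(c,d)$ with $c\neq0$, it holds if $d/(cs)$ is irrational.
\end{ex}

\begin{lem}\label{lemdec}
Assume (N) and the hypotheses of Lemma~\ref{lemann}. Then the functions $u_K(z,\omega)=\psi_\omega(K-z)/\psi(K-z)$ are uniformly bounded, and for every $\phi\in L^1(dz\times\xi)$,
\[
\lim_{K\to\infty}\iint u_K\,\phi\,dz\,d\xi=\frac{H_B}{H_0}\iint\phi\,dz\,d\xi .
\]
\end{lem}

\begin{proof}
By \eqref{sand}, $1\le u_K\le\sup_x\psi(x-b)/\psi(x)<\infty$. It suffices to show that every weak$^*$ limit $u$ of $u_K$ along a sequence $K\to\infty$ equals $H_B/H_0$ a.e.

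Fix $t>0$. By the Markov property and Lemma~\ref{lemann}(a),
\[
0\le\psi_\omega(x)-\E_\omega\psi_{\theta_t\omega}(x-X_t)\le\Pb(\oX_t>x-b)=o(\psi(x)).
\]
For $B\equiv0$ this shows that the mean of $\psi(x-X_t)/\psi(x)$ tends to $1$. By Scheff\'e's lemma this ratio tends to $e^{\gamma X_t}$ in $L^1$. Let $\pi_t(dv)=e^{\gamma v}\Pb(X_t\in dv)$, a probability measure. Taking $x=K-z$ above and dividing by $\psi(K-z)$, we get
\begin{equation}\label{harm}
u_K(z,\omega)-\int u_K(z+v,\theta_t\omega)\,\pi_t(dv)\longrightarrow0
\end{equation}
pointwise and boundedly. For $\phi\in L^1(dz\times\xi)$ put
\[
\Phi(s,x)=\iint u(z+x,\theta_s\omega)\phi(z,\omega)\,dz\,d\xi=\iint u(z,\omega)\phi(z-x,\theta_{-s}\omega)\,dz\,d\xi .
\]
This function is bounded. It is continuous, since translations and the flow act continuously on $L^1$. By \eqref{harm}, $\Phi(s,x)=\int\Phi(s+t,x+v)\,\pi_t(dv)$ for all $t>0$.

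The Choquet--Deny theorem \cite{CD} says that a bounded continuous function on $\R^2$, invariant under convolution with a probability measure, has every point of the support of that measure as a period. Let $\Gamma$ be the closed subgroup of $\R^2$ generated by the points $(t,v)$ with $t>0$ and $v$ in the support of $X_t$. As $\phi$ is arbitrary, for each $(s,x)\in\Gamma$ we have
\[
u(z+x,\theta_s\omega)=u(z,\omega)\quad\text{a.e.}
\]

Suppose that $X$ is not of lattice type. Then $X_1$ is not concentrated on a coset of any $d\Z$. Indeed, by the L\'evy--Khintchine formula, $|\E e^{2\pi iX_1/d}|=1$ would exclude a Gaussian part and put $\nu$ on $d\Z$. So the differences of points in the support of $X_1$ generate a dense subgroup of $\R$. Hence $\Gamma\supset\{0\}\times\R$, and so $\Gamma=\R^2$. By ergodicity $u$ is constant.

If $X$ is of lattice type $(c,d)$, then $\Gamma$ contains $(0,d)$ and all points $(t,ct)$, hence also $(d/c,0)$. By (N), $u$ does not depend on $\omega$. Invariance under all $(t,ct)$, with $c\ne0$, then makes $u$ constant.

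To find the constant take $\phi=\one_{[0,1]}(z)$. We have $\int u_K(z,\omega)\,\xi(d\omega)=\Pb(S_0>K-z)/\psi(K-z)$, which tends to $H_B/H_0$ by Lemma~\ref{lemann}(b).
\end{proof}

In the convolution equivalent case a high level is reached by one early large jump (see \cite{GM}), and the starting state of the barrier is remembered.

\begin{lem}\label{lemce}
Under the assumptions of (F2), for every $\omega$,
\[
\lim_{x\to\infty}\frac{\psi_\omega(x)}{\onu(x)}=\int_0^\infty\E_\omega e^{\alpha S_t}\,dt .
\]
\end{lem}

\begin{proof}
Fix $r>0$. For $x>r$ let $\Pi$ be the number of jumps of $X$ in $(0,r]$ that exceed $x-r$. Since $\E\,\Pi(\Pi-1)=r^2\onu(x-r)^2$, we have $\Pb_\omega(S_0>x,\Pi\ge1)=\E_\omega[\Pi;S_0>x]+o(\onu(x))$. By the Mecke formula for the Poisson process of jumps,
\[
\E_\omega[\Pi;S_0>x]=\int_0^rdt\int_{(x-r,\infty)}\Pb_\omega\Big(\sup_{0\le s<t}(X_s+B_s)>x\ \text{ or }\ S_t+v>x\Big)\,\nu(dv).
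\]
The first alternative contributes at most $r\,\onu(x-r)\psi(x-b)=o(\onu(x))$. The second contributes $\int_0^r\E_\omega\onu(x-(S_t\wedge r))\,dt$. By bounded convergence,
\begin{equation}\label{jump}
\lim_{x\to\infty}\frac{\Pb_\omega(S_0>x,\Pi\ge1)}{\onu(x)}=\int_0^r\E_\omega e^{\alpha(S_t\wedge r)}\,dt .
\end{equation}
As $r\to\infty$, the right-hand side increases to the claimed limit.

For the constant path $B\equiv b$ that limit is $e^{\alpha b}\,\E e^{\alpha M}/|\kappa(\alpha)|$. By (F2) this equals $\lim_x\Pb(M+b>x)/\onu(x)$. Subtracting \eqref{jump} for this path, we find
\[
\lim_{r\to\infty}\lim_{x\to\infty}\Pb(M+b>x,\Pi=0)/\onu(x)=0 .
\]
Since $S_0\le M+b$, the event $\{\Pi=0\}$ is negligible for every $\omega$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with a representation of the loss rate. It needs only the standing assumptions of the Introduction.

\begin{thm}\label{thmrep}
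For every $K>a+b$ the limit \eqref{loss} exists, does not depend on $V_0^K$, and equals
\begin{equation}\label{rep}
l^K=m\,\EQ N_y=\E\int_\R\one_{(0<\tau_y\le1)}N_y\,dy .
\end{equation}
Moreover, with $p_K=\EQ\psi_{\theta_{\tau_y}\omega}(K-Z)$,
\begin{equation}\label{bounds}
m\,p_K\le l^K\le\frac{m\,p_K}{1-\psi(K-a-b)} .
\end{equation}
In particular, $l^K\sim m\,p_K$ as $K\to\infty$.
\end{thm}

\begin{proof}
For fixed $y$, the event $\{\tau_y>0\}$ is known at time $0$, and on it all the times $\tau_y^k$ are stopping times. The strong Markov property at $\tau_y$ gives
\begin{equation}\label{pK}
\Q(N_y\ge1)=\Q(S_{\tau_y}>K+y)=p_K .
\end{equation}
We have $\{N_y\ge k\}=\{\tau^{k+1}_y<\infty\}$. By \eqref{ends}, a further crossing requires $X$ to rise by more than $K-a-b$ after time $\tau_y^{k+1}$. Hence $\Q(N_y\ge k+1)\le\psi(K-a-b)\,\Q(N_y\ge k)$ for $k\ge1$. Summing over $k$ shows that $m\,\EQ N_y$ satisfies the bounds \eqref{bounds}.

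Now apply \eqref{mt} to the invariant measure
\[
\Lambda=\E\int_\R\sum_{k=1}^{N_y}\delta_{(\tau_y,\sigma_y^k)}\,dy .
\]
This gives $\E\int n_1(y)\,dy=m\,\EQ N_y$. By invariance, $\E\int n_t(y)\,dy=t\,m\,\EQ N_y$ for integer $t$. Then \eqref{rep} follows from Lemma~\ref{lempath}, the relation $\E\oX_t=o(t)$ and the monotonicity of $L^K$.
\end{proof}

If $a=b=0$ and $X$ has no negative jumps, then $Z=0$ and $\Q(N_y\ge k)=\psi(K)^k$. So the upper bound in \eqref{bounds} can be attained.

With a constant upper barrier, Theorem~\ref{thmrep} reduces the asymptotics of $l^K$ to those of $\psi$. This covers the model of \cite{PS}, and ergodicity is not needed.

\begin{cor}\label{cor}
Let $B\equiv0$ and $b=0$. Then \eqref{introbound} holds, and so $l^K\sim m\,\EQ\psi(K-Z)$. Furthermore:
\begin{itemize}
\item[(a)] If $\psi\in\cL(\alpha)$ for some $\alpha\ge0$, then $l^K\sim m\,\EQ e^{\alpha Z}\,\psi(K)$.
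\item[(b)] Let $\gamma>0$, and suppose that $X$ does not live on a lattice $d\Z$. Then $e^{\gamma K}l^K$ has a limit $D\in(0,\infty)$ if and only if $\kappa(\gamma)=0$ and $\kappa'(\gamma)<\infty$. In that case, with $C$ as in (F1),
\begin{equation}\label{D}
D=mC\,\EQ e^{\gamma Z},\qquad
|e^{\gamma K}l^K-D|\le me^{\gamma a}\sup_{x\ge K-a}|e^{\gamma x}\psi(x)-C|+O(e^{-\gamma K}).
\end{equation}
\end{itemize}
\end{cor}

\begin{proof}
Here $p_K=\EQ\psi(K-Z)$, which gives \eqref{introbound}. Since $Z\le a$, part (a) follows by bounded convergence. For sufficiency in (b) and for \eqref{D}, write
\[
e^{\gamma K}p_K=\EQ\big[e^{\gamma Z}\,e^{\gamma(K-Z)}\psi(K-Z)\big],
\]
and use (F1) and \eqref{bounds}.

For necessity, choose $z_0$ with $\Q(Z\ge-z_0)\ge1/2$. For large $K$ we have $\frac m2\psi(K+z_0)\le l^K\le2m\psi(K-a)$. So if $D\in(0,\infty)$ exists, then $e^{\gamma x}\psi(x)$ stays bounded away from $0$ and $\infty$. For $0<\beta<\gamma$ we then have $e^{t\kappa(\beta)}\le\E e^{\beta M}<\infty$ for all $t$, so $\kappa(\beta)\le0$. Fatou's lemma gives $\kappa(\gamma)\le0$. If $\kappa(\gamma)<0$, then $\E e^{\gamma M}\le\sum_{n\ge0}e^{n\kappa(\gamma)}\E e^{\gamma\oX_1}<\infty$, which forces $e^{\gamma x}\psi(x)\to0$. Hence $\kappa(\gamma)=0$, and (F1) gives $\kappa'(\gamma)<\infty$.
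\end{proof}

We now let both barriers move.

\begin{thm}\label{thmas}
As $K\to\infty$, the following hold.
\begin{itemize}
\item[(i)] Assume (N), and let $\kappa(\gamma)=0$ with $\gamma>0$. If $\psi\in\cL(\gamma)$, then
\begin{equation}\label{product}
l^K\sim\frac{\widehat H_A\,H_B}{\gamma H_0}\,\psi(K).
\end{equation}
If $\kappa'(\gamma)<\infty$, then $\psi\in\cL(\gamma)$ holds automatically and
\[
l^K\sim\frac{\widehat H_A\,H_B}{\gamma^2\kappa'(\gamma)}\,e^{-\gamma K}.
\]
\item[(ii)] If $\alpha>0$, $\onu\in\cS(\alpha)$ and $\kappa(\alpha)<0$, then
\[
l^K\sim\alpha^{-1}\,\E e^{\alpha(S_0-I_0)}\,\onu(K),
\]
and the constant is finite.
\item[(iii)] If $\psi\in\cL(0)$, then $l^K\sim m\psi(K)$. In particular, if $\int_x^\infty\onu(z)\,dz$ is in $\cS(0)$, then $l^K\sim\int_K^\infty\onu(z)\,dz$.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem~\ref{thmrep} it is enough to study $p_K$.

(i) Put $\widetilde p_K=\Q(S_1>K+y)$. Under $\Q$ we have $0<\tau_y\le1$. So by \eqref{pK}, \eqref{ends}, the strong Markov property and Lemma~\ref{lemann}(a),
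\[
0\le p_K-\widetilde p_K\le\Pb(\oX_1>K-a-b)=o(\psi(K)).
\]
For $F\ge0$ we have
\[
m\,\EQ F(X_1-y,\theta_1\omega)\le\E\int F(X_1-y,\theta_1\omega)\,dy=\iint F\,dz\,d\xi .
\]
Hence under $\Q$ the pair $(X_1-y,\theta_1\omega)$ has a density $q$ with respect to $dz\times\xi$. The Markov property at time $1$ gives
\[
\frac{\widetilde p_K}{\psi(K)}=\iint u_K\,q_K\,dz\,d\xi,\qquad q_K(z,\omega)=q(z,\omega)\frac{\psi(K-z)}{\psi(K)},
\]
with $u_K$ as in Lemma~\ref{lemdec}. Pointwise, $q_K\to qe^{\gamma z}$. Since $\sup_{t\ge1}X_t\le\sup_{t\ge\tau_y}X_t$ under $\Q$, we also have
\[
\iint q_K\,dz\,d\xi\le\frac{\EQ\psi(K-Z)}{\psi(K)}\longrightarrow\EQ e^{\gamma Z}=\iint qe^{\gamma z}\,dz\,d\xi ,
\]
where the last equality is \eqref{Hid}. By the lemmas of Fatou and Scheff\'e, $q_K\to qe^{\gamma z}$ in $L^1$. Lemma~\ref{lemdec} and \eqref{Hid} now give
\[
\frac{m\,\widetilde p_K}{\psi(K)}\longrightarrow\frac{H_B}{H_0}\,m\,\EQ e^{\gamma Z}=\frac{\widehat H_AH_B}{\gamma H_0},
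\]
which is \eqref{product}. Under (N) the process does not live on a lattice $d\Z$. So the second statement follows from (F1) and Lemma~\ref{lemann}(c).

(ii) The integrand defining $p_K$ is at most $\psi(K-a-b)=O(\onu(K))$. By Lemma~\ref{lemce}, bounded convergence and the strong Markov property at $\tau_y$,
\[
\frac{m\,p_K}{\onu(K)}\longrightarrow m\,\EQ\int_{\tau_y}^\infty e^{\alpha(S_t-y)}\,dt=\Lambda((0,1]\times\R)<\infty,
\]
where $\Lambda$ is now the invariant measure
\[
\Lambda(ds,dt)=\E\int_\R\delta_{\tau_y}(ds)\,\one_{(t>\tau_y)}\,e^{\alpha(S_t-y)}\,dt\,dy .
\]
By \eqref{mt} the limit equals
\[
\int_0^1\E\int_{I_t}^\infty e^{\alpha(S_t-y)}\,dy\,dt=\alpha^{-1}\,\E e^{\alpha(S_0-I_0)} .
\]

(iii) By \eqref{sand}, $\EQ\psi(K-Z)\le p_K\le\psi(K-a-b)$. Both bounds are asymptotic to $\psi(K)$. The last statement follows from (F3).
\end{proof}

For constant barriers $A\equiv B\equiv0$, the constant in \eqref{introcramer} reduces to $C^2\kappa'(\gamma)$. Formula \eqref{product} also covers cases with $\kappa'(\gamma)=\infty$ in which $e^{\gamma x}\psi(x)$ is regularly varying, such as those studied for random walks in \cite{Kor}.

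The next result shows that in Theorem~\ref{thmas}(i) condition (N) cannot be replaced by ergodicity of the flow, for any process of lattice type.

\begin{prop}
Let $X$ be of lattice type $(c,d)$, and let $\psi\in\cL(\gamma)$ with $\gamma>0$. Then $c\ne0$, and there is a periodic pair $(A,B)$ with uniform phase for which $l^K/\psi(K)$ has no limit.
\end{prop}

\begin{proof}
If $c=0$, then $\psi$ is constant between lattice points and cannot be in $\cL(\gamma)$. Let $\varphi$ be the right-continuous version of $ct\bmod d$, and let $U$ be uniform on $[0,d/|c|]$. Take $A_t=\varphi(t+U)$ and $B_t=d-A_t$. Then $F_t=(f_t+cU)/d$ is integer-valued and $g=f-(K-d)$.

Write $K=(j+1)d+w$ with an integer $j\ge2$ and $0\le w\le d$. Write $y=-cU+id+v$ with $i\in\Z$ and $0<v<d$. Then $\{f<y\}=\{F\le i\}$. The set $\{g>y\}$ equals $\{F\ge i+j+1\}$ if $v<d-w$, and $\{F\ge i+j+2\}$ otherwise. So the integral in \eqref{rep} is an affine function of $w$. Hence $K\mapsto l^K$ is affine on each interval $[(j+1)d,(j+2)d]$.

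By \eqref{bounds} and \eqref{sand}, the ratio $l^K/\psi(K)$ is bounded away from $0$ and $\infty$ for large $K$. If it converged, then $l^K$ would be in $\cL(\gamma)$. Comparing the midpoint of each interval with its endpoints would give $2e^{-\gamma d/2}=1+e^{-\gamma d}$, which is false.
\end{proof}

\begin{ex}\label{exsaw}
Take $B\equiv0$ and the saw-like barrier of \cite{PS}, namely $A_t=(t+U)\bmod a$ with $U$ uniform on $[0,a)$. Let $X$ have no negative jumps, and let $\kappa(\gamma)=0$ and $\kappa'(\gamma)<\infty$. The passage times $T_x=\inf\{t\ge0:X_t-t<-x\}$ form a subordinator with $\E T_x=x/(1+m)$. Assume that the law of $T_a$ is not purely atomic, as is the case for Brownian motion and for the $M/M/1$ queue. We show that
\begin{equation}\label{saw}
D=C\,\frac{(1+m)e^{\gamma a}}{\gamma a}\exp\Big\{-\sum_{n=1}^\infty\frac1n\,\E e^{-\gamma(na-T_{na})^+}\Big\}\;>\;mC\,\E e^{\gamma A_0}.
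\end{equation}

Let $x>a$. On the period $[na-U,(n+1)a-U)$, the inequality $f_t<-x$ reads $X_t-t<-(x-U+na)$. Put $\Sigma_n=T_{x-U+na}+U-na$ and $n^*=\min\{n\ge0:\Sigma_n<a\}$. There is no passage in the periods with $n<n^*$. The time $T_{x-U+n^*a}$ lies in period $n^*$, since $T$ is nondecreasing. Hence this time equals $\eta_x$. As there are no negative jumps, $X_{\eta_x}+x=\Sigma_{n^*}$.

The sequence $\Sigma_0-\Sigma_n$ is independent of $\Sigma_0$. It is a copy of the nonarithmetic random walk $W_n=na-T_{na}$, whose drift is $am/(1+m)>0$. The variable $a-\Sigma_{n^*}$ is its overshoot over the level $\Sigma_0-a$, which tends to infinity with $x$. Let $\chi$ be the first strict ascending ladder height of $W$. We have $\chi<a$, because all steps are smaller than $a$. By the renewal theorem and \eqref{cesaro}, $Z$ has the density
\[
\Pb(\chi>a-z)/\E\chi,\qquad 0<z<a .
\]
This density is nondecreasing and tends to $0$ as $z\downarrow0$, whereas $A_0$ is uniform on $(0,a)$. Therefore $\EQ e^{\gamma Z}>\E e^{\gamma A_0}$, and \eqref{D} gives the inequality in \eqref{saw}. Also
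\[
\EQ e^{\gamma Z}=e^{\gamma a}\,\frac{1-\E e^{-\gamma\chi}}{\gamma\,\E\chi}.
\]
The equality in \eqref{saw} now follows from \eqref{D} and the Spitzer--Baxter identities \cite[Ch.~XII, XVIII]{Feller}:
\[
1-\E e^{-\gamma\chi}=\exp\Big\{-\sum_{n\ge1}\frac1n\E[e^{-\gamma W_n};W_n>0]\Big\},\qquad
\E\chi=\E W_1\exp\Big\{\sum_{n\ge1}\frac1n\Pb(W_n\le0)\Big\}.
\]

For Brownian motion $C=1$, and the general formula of \cite{PS} with $\nu=0$ gives $m\,\E e^{\gamma A_0}$. By \eqref{saw} this is too small. For the $M/M/1$ queue with arrival rate $\lambda$ and service rate $\mu>\lambda$ we have $\gamma=\mu-\lambda$, $m=1-\lambda/\mu$ and $C=\lambda/\mu$. The value in the last example of \cite{PS} equals $\gamma\,mC\,\E e^{\gamma A_0}$, which is smaller than $D$ whenever $\gamma\le1$. In both models $\psi(x)=Ce^{-\gamma x}$ for $x>0$, so \eqref{D} gives
\[
l^K=De^{-\gamma K}+O(e^{-2\gamma K}),
\]
with $D$ as in \eqref{saw}.
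\end{ex}

\end{document}
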